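\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,times,natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\bibpunct{(}{)}{;}{a}{,}{,}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\eop}{\hfill$\square$}

\begin{document}

\title{Spline estimators with arbitrary knots:\\ de Boor's conjecture with a penalty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article proves that the equivalent kernel of regression, penalized and smoothing splines decays exponentially for every knot sequence and every smoothing parameter, up to the boundary, with constants that depend only on the spline degree. The local bandwidth is the sum of the local knot spacing and the smoothing spline bandwidth. In particular, all these smoothers are uniformly bounded in the maximum norm. Without a penalty this is de Boor's conjecture, proved by Shadrin. Our argument does not use that theorem and gives a new proof of it. We deduce pointwise error bounds that hold in finite samples and remain valid when the knots and the smoothing parameter are chosen from the data.
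\end{abstract}

\section{Introduction}
Suppose that the observations $(x_i,Y_i)$ satisfy
\begin{equation}
Y_i=f(x_i)+\epsilon_i\quad(i=1,\ldots,N),\label{eq:model}
\end{equation}
where $0\le x_1\le\cdots\le x_N\le1$ and the errors are uncorrelated, with mean zero and variance $\sigma^2$. A spline estimator of $f$ solves a global minimization problem, but is expected to act as a local average. Its pointwise theory rests on showing that the weights in $\widehat f(x)=N^{-1}\sum_iW(x,x_i)Y_i$ are concentrated near $x$.

For smoothing splines this was done by \citet{Sil84}, \citet{Nyc95} and \citet{EL06}, and for regression splines by \citet{ZSW98} and \citet{Hua03}. Penalized splines resemble one or the other, depending on the number of knots \citep{CKO09}. \citet{LR08} and \citet{WSR11} found their equivalent kernel when there are many equidistant knots. \citet{SK16} treated any number of equidistant knots, and obtained on the real line a single kernel and a single bandwidth for all three estimators. \citet{Xia19} gave local and uniform rates, and \citet{HS21} gave rates for general likelihoods, when the ratio of the largest to the smallest knot spacing is bounded.

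This ratio need not be bounded if the knots follow the features of $f$ or are selected from the data. Removing the restriction is difficult even without a penalty. It was conjectured by \citet{dB73} that the $L_2$ projection onto splines is bounded in the maximum norm independently of the knots. The conjecture was proved by \citet{Sha01}, and \citet{Gol14} shortened the proof. From Shadrin's theorem, \citet{PS14} derived a pointwise bound on the projection kernel, and \citet{KP20} an extension to continuous weights.

In this article we prove the kernel bound for all spline estimators: any degree, any penalty order, any knots and any smoothing parameter. Hence the unified picture of \citet{SK16}, with one bandwidth and one exponential bound, holds without any assumption on the knots. The main tool is an identity of Rellich--Pohozaev type, which is available because a certain integral operator maps every spline space into itself.

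\section{Model and equivalent kernels}
Let $0=\tau_0<\tau_1<\cdots<\tau_K=1$ be arbitrary. We call $\tau_1,\ldots,\tau_{K-1}$ the knots. Let $\cS$ be the space of functions in $C^{p-1}[0,1]$ that are polynomials of degree at most $p$ on each knot interval $[\tau_{i-1},\tau_i]$. Put $k=p+1$ and fix $1\le q\le p$. The spline estimator $\widehat f$ solves
\begin{equation}
\min_{s\in\cS}\left[\frac1N\sum_{i=1}^N\{Y_i-s(x_i)\}^2+\lambda\int_0^1\{s^{(q)}(x)\}^2dx\right].\label{eq:min}
\end{equation}
Regression splines have $\lambda=0$, and smoothing splines have $p=2q-1$ and a knot at each design point in $(0,1)$. Unless stated otherwise, $0\le\lambda\le1$.

Let $G_N$ be the empirical measure of the design. The effective kernel $W$ is the reproducing kernel of $\cS$ for the form
\[
a_N(u,v)=\int uv\,dG_N+\lambda\int_0^1u^{(q)}v^{(q)}dx,
\]
provided that this form is positive definite. For an interval $J$ and $\kappa>0$ let
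\[
a_J^\kappa(u,v)=\int_J\left(\kappa uv+\lambda u^{(q)}v^{(q)}\right)dx,\qquad a^\kappa=a^\kappa_{[0,1]}.
\]
The equivalent kernel $\cW=\cW_\lambda$ on $[0,1]$ is the reproducing kernel of $\cS$ for $a^1$. Thus $\int_0^1\cW(\cdot,t)f(t)dt$ minimizes $\int(f-s)^2+\lambda\int(s^{(q)})^2$ over $\cS$. The reproducing kernel for $a^\kappa$ is $\kappa^{-1}\cW_{\lambda/\kappa}$.

Let $\delta(x)=\tau_i-\tau_{i-1}$ for $x\in(\tau_{i-1},\tau_i]$, and $\delta(0)=\tau_1$. We define the local bandwidth $h$, and the distance $d$ measured in bandwidths, by
\begin{equation}
b=\lambda^{1/(2q)},\qquad h(x)=b+\delta(x),\qquad d(x,t)=\left|\int_x^t\frac{dy}{h(y)}\right|.\label{eq:h}
\end{equation}
The extreme values of $h$ are $h_{\min}$ and $h_{\max}$. Throughout, $C>0$, $c>0$ and $\gamma\in(0,1)$ denote constants that depend only on $p$, and on the number $A\ge1$ where it appears. The values of $C$ and $c$ may change from line to line.

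In this notation the two closest results read as follows. For equidistant knots, $h=b+1/K$ has the order of the bandwidth $h(k_q)$ of \citet{SK16}, where $k_q=\pi bK$. Their Lemma 4 bounds the kernel on the real line by $Ch^{-1}\exp(-c|x-t|/h)$, using its explicit Fourier representation. For arbitrary knots and $\lambda=0$, Lemma 2.1 of \citet{PS14} states that
\begin{equation}
|\cW_0(x,t)|\le\frac{C\exp\{-c\,d(x,t)\}}{\delta(x)+\delta(t)+|x-t|}.\label{eq:PS}
\end{equation}

Neither method applies in general. Fourier analysis needs equal spacing. Shadrin's proof needs the total positivity of the B-spline Gram matrix, which the penalty destroys. Already for $p=q=1$ the off-diagonal entries $\delta/6-\lambda/\delta$ can have either sign. That case can still be handled by diagonal dominance; see \citet{BCT06} for related finite element estimates. For higher degrees the usual $L_2$ arguments, such as that of \citet{Dem77}, lead to the factor $\{h(x)h(t)\}^{-1/2}$. This is too weak to bound $\int|\cW(x,t)|dt$ when the knot spacings grow quickly.

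\section{Spline spaces with arbitrary knots}
We extend each spline to $\mathbb R$ by its outer polynomial pieces. Then $v\in\cS$ if and only if the distribution $v^{(k)}$ is a linear combination of point masses at the knots. Write $\Pi_p$ for the polynomials of degree at most $p$, and
\[
\|v\|_J^2=a_J^1(v,v),\qquad V_J(v)=\sup_J|v|+\int_J|v'|dx,\qquad \cI_yv(x)=\int_y^xv(t)dt.
\]
The product of a spline and a smooth function $\chi$ is in general not a spline. We use instead
\begin{equation}
M_{\chi,y}v=\sum_{l=0}^k(-1)^l\binom kl\cI_y^l\left(\chi^{(l)}v\right).\label{eq:M}
\end{equation}

\begin{lemma}\label{lem:M}
For $v\in\cS$ we have $(M_{\chi,y}v)^{(k)}=\chi v^{(k)}$, so that $M_{\chi,y}v\in\cS$. If $y\in J$, $|J|\ge b$ and $|\chi^{(l)}|\le L|J|^{-l}$ on $J$ $(l=0,\ldots,k)$, then
\[
\|M_{\chi,y}v\|_J\le CL\|v\|_J,\qquad V_J(M_{\chi,y}v-\chi v)\le CL|J|^{-1/2}\|v\|_{L_2(J)}.
\]
\end{lemma}

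The most important case is $\chi(x)=x-y$. If $u\in\cS$, then $v=(x-y)u-k\cI_yu$ lies in $\cS$, and $v^{(q)}=(x-y)u^{(q)}-(k-q)u^{(q-1)}$. Therefore
\begin{align}
a^\kappa_{[y,1]}(u,v)={}&\int_y^1(x-y)\left\{\kappa u^2+\lambda(u^{(q)})^2\right\}dx\nonumber\\
&-\frac{k\kappa}2\left(\int_y^1u\,dx\right)^2-(k-q)\lambda\int_y^1u^{(q)}u^{(q-1)}dx.\label{eq:id}
\end{align}
For example, take $\lambda=0$, $\kappa=1$, $y=0$ and $u=\cW_0(0,\cdot)$. The left side is $v(0)=0$, and $u$ integrates to one. Hence, for every knot sequence,
\[
\int_0^1t\,\cW_0(0,t)^2dt=\frac{p+1}2.
\]
This identity contains no length scale. It says that the kernel is at most of order $1/t$ on average, which is the information that the usual $L_2$ arguments lack.

To use (\ref{eq:id}) at interior points we need to cut splines off. A \emph{step} on $J=[\alpha,\beta]$ is a nondecreasing $s\in\cS$ that equals $0$ on $(-\infty,\alpha]$ and $1$ on $[\beta,\infty)$. Its \emph{cost} is $\lambda\int(s^{(q)})^2dx$. One step suffices to join zero to any polynomial.

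\begin{lemma}\label{lem:ramp}
Let $s$ be a step on $J=[\alpha,\beta]$, where $|J|\ge b$, and let $P\in\Pi_p$. There is $s_P\in\cS$, with knots among those of $s$, that equals $0$ on $(-\infty,\alpha]$ and $P$ on $[\beta,\infty)$, and satisfies
\[
V_J(s_P)\le CV_J(P),\qquad\|s_P\|_J\le CV_J(P)\|s\|_J.
\]
\end{lemma}

With a penalty, counting knots does not tell whether a step of small cost exists. A tight cluster of knots between two long intervals may allow the fit to jump, or only allow its higher derivatives to jump, or anything in between. The next lemma covers all configurations: where there is no cheap step, no spline of small norm has a high peak.

\begin{lemma}\label{lem:dich}
Let $J=[z-2\rho,z+2\rho]\subset[0,1]$, where $\rho>0$ and $\rho\ge b$. If there is no step on $J$ with cost at most $\rho$, then
\[
V_{[z-\rho/2,z+\rho/2]}(v)\le C\rho^{-1/2}\|v\|_J\quad(v\in\cS).
\]
\end{lemma}

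Finally, we divide $[0,1]$ into closed \emph{cells} $I_1,\ldots,I_n$, numbered from left to right. If all knot intervals have length at least $b$, they are the cells. Otherwise, split $[0,1]$ into $\lfloor1/b\rfloor$ equal closed intervals. Each of these that contains a knot is a cell, and each maximal run of the others is merged into one cell. Put
\[
V_i(v)=V_{I_i}(v),\qquad\mu_i(v)=|I_i|^{1/2}\|v\|_{I_i}.
\]

\begin{lemma}\label{lem:cells}
The following hold for all $v\in\cS$.
\begin{itemize}
\item[(i)] We have $\max(b,h_{\min}/2)\le|I_i|\le2h(t)$ for $t$ in the interior of $I_i$. The union of any two consecutive cells contains a knot.
\item[(ii)] If $x\in I_j$ and $t\in I_i$, then $c|i-j|-C\le d(x,t)\le2|i-j|+2$.
\item[(iii)] For $t\in I_i$ there is a cell $I_l$ with $|l-i|\le2$, $|I_l|\ge h(t)/9$ and $|v^{(r)}(t)|\le C\sup_{I_l}|v^{(r)}|$ for $0\le r<q$. This cell does not depend on $v$.
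\item[(iv)] The quantities $|I_i|V_i(v)$, $|I_i|^r\int_{I_i}|v^{(r)}|dx$ $(r\le q)$ and $|I_i|^{r+1}\sup_{I_i}|v^{(r)}|$ $(r<q)$ are at most $C\mu_i(v)$.
\item[(v)] For all real $y$, $\mu_i(v)^2\le C\int_{I_i}(|x-y|+b)\{v^2+\lambda(v^{(q)})^2\}dx$.
\end{itemize}
\end{lemma}

\section{Equivalent kernels on $[0,1]$}
We say that a linear functional $\Lambda$ on $\cS$ is \emph{located in} $I_j$ if $|\Lambda(v)|\le V_j(v)$ for all $v\in\cS$. Evaluation at a point of $I_j$ is an example. The next lemma is the central estimate. The lengths of the cells do not appear on its right side.

\begin{lemma}\label{lem:main}
Let $A^{-1}\le\kappa\le A$, let $\Lambda$ be located in $I_j$, and let $u\in\cS$ satisfy $a^\kappa(u,v)=\Lambda(v)$ for all $v\in\cS$. Then
\[
\mu_i(u)\le C\gamma^{|i-j|}\quad(i=1,\ldots,n).
\]
\end{lemma}

Together with a formula of Christoffel--Darboux type, it gives our main result.

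\begin{theorem}\label{th:main}
There are constants $C,c>0$, depending only on $p$, such that for every knot sequence, every $1\le q\le p$, every $0\le\lambda\le1$ and all $x,t\in[0,1]$,
\[
|\cW(x,t)|\le\frac{C\exp\{-c\,d(x,t)\}}{h(x)+h(t)+|x-t|}.
\]
\end{theorem}

At $\lambda=0$ this is (\ref{eq:PS}). For equidistant knots it is the bound of \citet{SK16}, now for the kernel on $[0,1]$. In general the estimator may act as a regression spline in some places and as a smoothing spline in others. It may pass from one to the other abruptly and any number of times.

\begin{corollary}\label{cor:main}
For every knot sequence, every $1\le q\le p$ and every $\lambda\ge0$,
\begin{equation}
\sup_{x}\int_0^1|\cW(x,t)|dt\le C,\qquad\int_0^1|\cW(x,t)f(t)|dt\le C\sup_{J\ni x}\frac1{|J|}\int_J|f|dt,\label{eq:deBoor}
\end{equation}
where $f\in L_1[0,1]$ and $J$ ranges over subintervals of $[0,1]$. For $\lambda\le1$ the degrees of freedom satisfy
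\begin{equation}
c\int_0^1\frac{dx}{h(x)}\le\int_0^1\cW(x,x)dx\le C\int_0^1\frac{dx}{h(x)}.\label{eq:df}
\end{equation}
\end{corollary}

The first inequality in (\ref{eq:deBoor}) is the assertion of de Boor's conjecture for penalized splines. Since $\cW$ is symmetric, the smoother is bounded on every $L_r$, $1\le r\le\infty$, by the same constant. By (\ref{eq:df}), Theorem \ref{th:main} cannot hold with a bandwidth whose harmonic mean is of larger order than that of $h$.

We now turn to the effective kernel. Let $g$ be a continuous density on $[0,1]$ with $A^{-1}\le g\le A$, and define
\[
\eta=\sup_J\frac{|G_N(J)-\int_Jg\,dx|}{|J|+h_{\min}}+\sup_{|x-t|\le h_{\max}}|g(x)-g(t)|,
\]
where $J$ ranges over all subintervals of $[0,1]$.

\begin{theorem}\label{th:eff}
There is $\eta_0>0$, depending only on $p$ and $A$, with the following property. If $\eta\le\eta_0$, then (\ref{eq:min}) has a unique solution, and for all $x,t\in[0,1]$,
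\begin{align}
\left|W(x,t)-\frac{\cW_{\lambda/g(x)}(x,t)}{g(x)}\right|&\le\frac{C\eta\exp\{-c\,d(x,t)\}}{h(t)},\label{eq:equiv}\\
|W(x,t)|&\le\frac{C\exp\{-c\,d(x,t)\}}{h(x)+h(t)}.\label{eq:Wbound}
\end{align}
Moreover, $\sup_x|\widehat f(x)|\le C\max_i|Y_i|$ for all data.
\end{theorem}

If $x_i=i/N$ and $g=1$, then $\eta\le1/(Nh_{\min})$. It is then enough that the smallest bandwidth covers a fixed number of observations. If the design is an independent sample from $g$ and $Nh_{\min}\ge\log N$, the first term of $\eta$ is $O_P[\{\log N/(Nh_{\min})\}^{1/2}]$, by Bernstein's inequality for the intervals with endpoints in $\{i/N\}$. So the error in (\ref{eq:equiv}) is asymptotically negligible when $h_{\max}\to0$ and $Nh_{\min}/\log N\to\infty$. Since $h_{\min}\ge b$, individual knot intervals may be arbitrarily short and may contain no data.

\section{Local asymptotics of spline estimators}
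For a function $\varphi$ on $[0,1]$, define its local envelope by
\[
\varphi^*(x)=\sup_t|\varphi(t)|\exp\{-c_0d(x,t)\},
\]
where $c_0>0$ is a sufficiently small constant depending only on $p$ and $A$. For $f\in C^m[0,1]$ let
\[
B(x)=(h^m)^*(x)\,(f^{(m)})^*(x)+\lambda\sum_{z\in\{0,1\}}\sum_{r=q}^{m-1}\frac{|f^{(r)}(z)|}{h(z)^{2q-r}}\exp\{-c_0d(x,z)\}.
\]
The boundary sum is empty if $m\le q$.

\begin{theorem}\label{th:local}
Assume (\ref{eq:model}) with $f\in C^m[0,1]$, where $1\le m\le\min(p+1,2q)$. If $\eta\le\eta_0$, then for all $x\in[0,1]$,
\begin{equation}
|E\{\widehat f(x)\}-f(x)|\le CB(x),\qquad\mathrm{var}\{\widehat f(x)\}\le\frac{C\sigma^2}{Nh(x)}.\label{eq:bv}
\end{equation}
Suppose also that the errors are independent, with $E\{\exp(t\epsilon_i)\}\le\exp(\sigma_0^2t^2/2)$ for all real $t$. Then there is an event of probability at least $1-2/N$ on which
\begin{equation}
|\widehat f(x)-f(x)|\le CB(x)+C\sigma_0\left\{\frac{\log N}{Nh(x)}\right\}^{1/2}\label{eq:sim}
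\end{equation}
holds simultaneously for all $x\in[0,1]$ and all knot sequences and $\lambda\in[0,1]$ that satisfy $\eta\le\eta_0$.
\end{theorem}

The event does not depend on the tuning parameters, so the next result is immediate.

\begin{corollary}\label{cor:rate}
Under all the assumptions of Theorem \ref{th:local}, let $f^{(r)}(0)=f^{(r)}(1)=0$ for $q\le r<m$. Let the knots and $\lambda\in[0,1]$ be chosen from the data by any rule that ensures $\eta\le\eta_0$. Then, with probability at least $1-2/N$,
\[
\sup_x|\widehat f(x)-f(x)|\le Ch_{\max}^m\sup_x|f^{(m)}(x)|+C\sigma_0\left(\frac{\log N}{Nh_{\min}}\right)^{1/2}.
\]
\end{corollary}

When $h_{\min}$ and $h_{\max}$ are of order $(\log N/N)^{1/(2m+1)}$, this is the optimal uniform rate of \citet{Sto82}.

\section{Choice of parameters}
The knots enter all our bounds only through $h$. This has three practical consequences.

First, the penalty protects against poor knot selection. Adding knots, even in tight clusters, can only decrease $h$, and never takes it below $b$. Under the design condition of Theorem \ref{th:eff}, the stochastic term in (\ref{eq:sim}) is therefore at most $C\sigma_0\{\log N/(Nb)\}^{1/2}$, however the knots were found.

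Second, $\lambda$ fixes the finest resolution, and the knots can make the fit coarser where $f$ is smooth. The local counterpart of $k_q$ is $\pi b/\delta(x)$. If $h(t)\le Ch(x)\exp\{c_0d(x,t)/m\}$ for all $x$ and $t$, then $(h^m)^*\le Ch^m$. Apart from the boundary sum, (\ref{eq:bv}) then has the form familiar from kernel estimators with a variable bandwidth. This condition permits slow geometric growth of the spacings, so $h_{\max}/h_{\min}$ may be arbitrarily large.

Third, the boundary sum in $B$ depends on the outer knot intervals. Its part at $z=0$ is $O\{h(0)^m\}$ as soon as $\lambda\le h(0)^{m+q}$, whatever the other knots are.

\section{Discussion}
We have shown that spline estimators are local averages with the bandwidth (\ref{eq:h}), without any condition on the knot sequence. Our results are inequalities. They do not give the leading constants of the bias and variance, which \citet{SK16} obtained in the interior for equidistant knots.

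We have not determined how the constant in (\ref{eq:deBoor}) grows with $p$. Also, Theorem \ref{th:eff} requires a design density bounded away from zero. Vanishing densities, and smoothing parameters that vary with $x$ over several orders of magnitude, are not covered.

\appendix
\section*{Appendix. Technical details}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{A.\arabic{subsection}}

\subsection{Standard facts}
We use Markov's inequality for polynomials and the equivalence of norms on polynomials of bounded degree. We also use the interpolation inequality
\begin{equation}
b^r\|v^{(r)}\|_{L_2(J)}\le C\|v\|_J\quad(0\le r\le q,\ |J|\ge b).\label{eq:interp}
\end{equation}
For $b>0$ it follows by scaling from the inequality on a unit interval, after splitting $J$ into pieces with lengths in $[b,2b]$.

Let $B_i$ be the B-spline of order $r\le k$ with knots $t_i<\cdots<t_{i+r}$, normalized as in a partition of unity, and let $\varphi=\sum_i\beta_iB_i$. The following facts can be found in \citet[Ch.~IX--XII]{dB01} and \citet[Ch.~5]{DL93}.
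\begin{itemize}
\item[(B1)] We have $c\sum_i\beta_i^2(t_{i+r}-t_i)\le\int\varphi^2dx\le C\sum_i\beta_i^2(t_{i+r}-t_i)$.
\item[(B2)] The function $\varphi$ has no more sign changes than the sequence $(\beta_i)$.
\item[(B3)] If $\xi\in(t_i,t_{i+r})$ is not a knot, then $\beta_i$ is a linear combination of $\varphi(\xi),\ldots,\varphi^{(r-1)}(\xi)$. The weights are fixed polynomials in $t_{i+1}-\xi,\ldots,t_{i+r-1}-\xi$.
\item[(B4)] For any knots there is a linear projector $Q$ from $C[0,1]$ onto the splines of degree $p$ such that, on each knot interval, $|Qf|$ is at most $C$ times the maximum of $|f|$ over that interval and its $p$ neighbours on either side.
\end{itemize}
Lemmas \ref{lem:M}--\ref{lem:dich} are invariant under an affine change of variable, if $b$ is rescaled as a length.

\subsection{Proof of Lemma \ref{lem:M}}
The transpose of Leibniz's rule is $\chi v^{(k)}=\sum_l(-1)^l\binom kl(\chi^{(l)}v)^{(k-l)}$, which is the first assertion. In $L_2(J)$, each term of (\ref{eq:M}) has norm at most $CL\|v\|_{L_2(J)}$, and its $q$th derivative has norm at most $CL\sum_{r\le q}|J|^{r-q}\|v^{(r)}\|_{L_2(J)}$. Since $b^q|J|^{r-q}\le b^r$, the first inequality follows from (\ref{eq:interp}). For $l\ge1$,
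\[
V_J\{\cI_y^l(\chi^{(l)}v)\}\le2|J|^{l-1}\int_J|\chi^{(l)}v|dx\le2L|J|^{-1/2}\|v\|_{L_2(J)},
\]
which gives the second.\eop

\subsection{Proof of Lemma \ref{lem:ramp}}
Rescale so that $J=[0,1]$, and write $s=\sum_i\beta_i(x-t_i)_+^p$ with $t_i\in J$. Since $\sum_i\beta_i(x-t_i)^p=1$, the moment $\sum_i\beta_it_i^l$ is zero for $l<p$ and is $(-1)^p$ for $l=p$. For $j=0,\ldots,p$ let $s_j=M_{\chi,0}s$ with $\chi(x)=x^j$. This spline vanishes on $(-\infty,0]$, so Lemma \ref{lem:M} gives
\[
s_j(x)=\sum_i\beta_it_i^j(x-t_i)_+^p.
\]
On $[1,\infty)$ it is therefore a polynomial $P_j$ of degree $j$, with leading coefficient $(-1)^j\binom pj$. As $s$ is monotone and $0\le s\le1$, Lemma \ref{lem:M} also gives $V_{[0,2]}(s_j)\le C$ and $\|s_j\|_J\le C\|s\|_J$. In particular, all coefficients of $P_j$ are bounded. Solving a triangular system, we find $P=\sum_j\alpha_jP_j$ with $|\alpha_j|\le CV_J(P)$. Take $s_P=\sum_j\alpha_js_j$.\eop

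\subsection{Proof of Lemma \ref{lem:dich}}
Rescale so that $z=0$, $\rho=1$ and $\lambda\le1$, and let $\|v\|_J=1$. Every step on $J$ now has cost greater than one. Fix a smooth $\chi$ with support in $(-1,1)$ that equals one on $[-1/2,1/2]$, and put $w=M_{\chi,-2}v$. By Lemma \ref{lem:M}, $\|w\|_J\le C$ and $V_J(w-\chi v)\le C$. Since $w$ vanishes on $(-\infty,-1]$, it suffices to prove that $\int_{-1}^1|w'|dx\le C$.

We may assume $w\ne0$. Its knots $t_1<\cdots<t_\ell$ lie in $(-1,1)$. On $[t_\ell,\infty)$ it is a polynomial, whose coefficients are bounded because $\|w\|_{[1,2]}\le C$. Put $r=k-q$ and add auxiliary points $t_{\ell+i}=1+i/r$ $(i=1,\ldots,r)$. On $(-\infty,t_{\ell+1})$ we can write $w^{(q)}=\sum_{i=1}^\ell\beta_iB_i$, with B-splines of order $r$. By (B3) with $\xi=1$, we have $|\beta_i|\le C$ for $i>\ell-r$. Hence
\[
\phi=\sum_{i\le\ell-r}\beta_iB_i
\]
has support in $(-1,1)$ and satisfies $|w^{(q)}-\phi|\le C$ on $[-1,1]$. It follows that $\lambda\int\phi^2dx\le C$. The moments of $\phi$ of order less than $q$ are also bounded, since $\int_{-1}^1(1-x)^lw^{(q)}dx=l!\,w^{(q-1-l)}(1)$. It remains to show that $T(\phi)\le C$, where $T$ is the seminorm
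\[
T(\varphi)=\int_{-1}^1\left|\cI_{-1}^{q-1}\varphi\right|dx.
\]

We split $\phi$ into sparse pieces without cancellation, as in \citet{Roc69}. Consider the vectors $(\alpha_i)_{i\le\ell-r}$ such that each $\alpha_i$ is a nonnegative multiple of $\beta_i$, and $\sum_i\alpha_iB_i$ has the same moments of orders $0,\ldots,q-2$ as $\phi$. They form a polyhedron, cut out of an orthant by $q-1$ linear equations. Each of its points is a convex combination of vertices plus a finite sum of vectors on extreme rays of its recession cone \citep[Ch.~8]{Sch86}. Vertices have at most $q-1$ nonzero entries, and extreme rays have at most $q$. Thus
\[
\phi=\sum_l\theta_l\phi_l+\sum_l\varphi_l,\qquad\theta_l\ge0,\quad\sum_l\theta_l=1.
\]
Here each $\phi_l$ involves at most $q-1$ B-splines and has bounded moments up to order $q-2$. Each $\varphi_l$ is nonzero, involves at most $q$ B-splines and has zero moments up to order $q-2$. In every term the coefficient of $B_i$ is a nonnegative multiple of $\beta_i$.

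Let $\varphi\ne0$ be one of the $\phi_l$ or $\varphi_l$, and let $\nu$ be its number of sign changes. By (B2), $\nu\le q-2$ in the first case and $\nu\le q-1$ in the second. There is a monic polynomial $\omega$ of degree $\nu$, with simple zeros in $(-1,1)$, such that $\omega\varphi$ has constant sign. Integration by parts gives $T(\varphi)=|\int\varphi\psi\,dx|$, where
\[
\psi=\cI_1^{q-1}\,\mathrm{sign}\left(\cI_{-1}^{q-1}\varphi\right),\qquad|\psi^{(i)}|\le2^{q-1-i}\ \text{ on }[-1,1]\quad(i<q).
\]
Let $P$ be the polynomial of degree less than $\nu$ that interpolates $\psi$ at the zeros of $\omega$, with $P=0$ if $\nu=0$. Newton's formula shows that $P$ has bounded coefficients and that $|\psi-P|\le2^{q-1-\nu}|\omega|/\nu!$ on $[-1,1]$. Hence
\begin{equation}
T(\varphi)\le\left|\int\varphi P\,dx\right|+\frac{2^{q-1-\nu}}{\nu!}\left|\int\varphi\omega\,dx\right|.\label{eq:T}
\end{equation}
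For $\varphi=\phi_l$ only moments up to order $q-2$ occur, so $T(\phi_l)\le C$. For $\varphi=\varphi_l$, the fact that $\int\varphi\omega\,dx\ne0$ forces $\nu=q-1$, and (\ref{eq:T}) becomes
\[
T(\varphi_l)\le\frac1{(q-1)!}\left|\int x^{q-1}\varphi_l\,dx\right|=\left|\cI_{-1}^q\varphi_l(1)\right|.
\]
The function $\cI_{-1}^q\varphi_l$ lies in $\cS$, because it involves no auxiliary point. It vanishes on $(-\infty,-1]$, is constant on $[1,\infty)$ and has total variation $T(\varphi_l)$. By the last inequality it is monotone.

Let $T_0=\sum_lT(\varphi_l)$. If $T_0>0$, then with suitable signs $s=T_0^{-1}\sum_l\pm\cI_{-1}^q\varphi_l$ is a step on $J$. The B-spline coefficients of $s^{(q)}$ are at most $|\beta_i|/T_0$ in absolute value. By (B1),
\[
1<\lambda\int(s^{(q)})^2dx\le CT_0^{-2}\lambda\int\phi^2dx\le CT_0^{-2}.
\]
So $T_0\le C$ in all cases, and $T(\phi)\le\sum_l\theta_lT(\phi_l)+T_0\le C$.\eop

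\subsection{Proof of Lemma \ref{lem:cells}}
Each cell either has no knot in its interior or has length in $[b,2b]$. In the first construction $h_{\min}\le2\min\delta$, and in the second $h_{\min}\le2b$. This gives (i), and shows that $\int_{I_i}dx/h\le2$.

For (ii) it remains to show that the integral of $1/h$ over three consecutive cells is at least $1/7$. In the first construction each cell contributes at least $1/2$. In the second, a merged cell $I$ lies in a knot interval of length at most $|I|+4b$, and so contributes at least $1/6$. If none of the three cells is merged, then each contains a knot, and $h\le7b$ inside the middle one.

For (iii), in the first construction take the knot interval that defines $\delta(t)$. In the second, take $l=i$ if $\delta(t)\le8b$. Otherwise that knot interval contains a merged cell of length at least $\delta(t)-4b\ge\delta(t)/2$. We take this cell and use the equivalence of norms on polynomials.

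On cells with length in $[b,2b]$, (iv) follows from (\ref{eq:interp}) and the bound $\sup_I|\varphi|\le|I|^{-1}\int_I|\varphi|+\int_I|\varphi'|$, while (v) is immediate. On the other cells $v$ is a polynomial, which gives (iv). For (v), such a cell $I$ has a subinterval of length $|I|/4$ on which $|x-y|\ge|I|/4$. This subinterval carries a fixed fraction of the integral of the nonnegative polynomial $v^2+\lambda(v^{(q)})^2$.\eop

\subsection{Proof of Lemma \ref{lem:main}}
We omit the superscript $\kappa$ and write $e=\kappa u^2+\lambda(u^{(q)})^2$. The identity (\ref{eq:id}) enters through the following lemma.

\begin{lemma}\label{lem:moment}
Let $I=[y-\rho,y]\subset[0,1]$ lie to the right of $I_j$, possibly touching it, where $\rho>0$ and $\rho\ge b$. Suppose that
\begin{equation}
\rho^{1/2}\|u\|_I\le H,\qquad|a_{[y,1]}(u,P)|\le HV_I(P)\quad(P\in\Pi_p).\label{eq:hyp}
\end{equation}
Then $\int_y^1(x-y-C_1b)\,e\,dx\le CH^2$, where $C_1$ is a positive integer depending only on $p$ and $A$.
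\end{lemma}

\noindent{\sl Proof of Lemma \ref{lem:moment}}\\
Let $v=(x-y)u-k\cI_yu$. By Lemma \ref{lem:M}, $\|v\|_I\le C\rho\|u\|_I\le C\rho^{1/2}H$. Take a smooth $\chi$ that equals $0$ on $(-\infty,y-\rho]$ and $1$ on $[y-\rho/2,\infty)$, with $|\chi^{(l)}|\le C\rho^{-l}$ for $l\le k$. The spline $w=M_{\chi,y-\rho}v$ vanishes to the left of $I$. By (\ref{eq:M}), it equals $v+P$ on $[y-\rho/2,\infty)$ for some $P\in\Pi_p$. Lemma \ref{lem:M} gives
\[
\|w\|_I\le C\rho^{1/2}H,\qquad V_I(P)\le CV_{[y-\rho/2,y]}(P)\le CH.
\]
Since $w$ vanishes on $I_j$,
\[
0=\Lambda(w)=a_I(u,w)+a_{[y,1]}(u,P)+a_{[y,1]}(u,v).
\]
Thus $|a_{[y,1]}(u,v)|\le CH^2$. We now apply (\ref{eq:id}). Taking $P=1$ in (\ref{eq:hyp}) gives $\kappa|\int_y^1u\,dx|\le H$. By (\ref{eq:interp}) on $[y-\rho,1]$,
\[
\lambda\int_y^1|u^{(q)}u^{(q-1)}|dx\le Cb\|u\|_{[y-\rho,1]}^2\le CH^2+Cb\int_y^1e\,dx.
\]
Inserting these bounds in (\ref{eq:id}) proves the lemma.\eop

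\medskip
\noindent{\sl Proof of Lemma \ref{lem:main}}\\
To verify (\ref{eq:hyp}) we use Lemma \ref{lem:ramp}. If there is a step on $J=[\alpha,\beta]\subset[0,1]$ and $y\in J$, then $a(u,s_P)=\Lambda(s_P)$ can be written as
\begin{equation}
a_{[y,1]}(u,P)=\Lambda(s_P)-a_J(u,s_P)+a_{[y,\beta]}(u,P).\label{eq:flux}
\end{equation}

First we show that
\begin{equation}
\sum_{i=1}^n\mu_i(u)^2\le C.\label{eq:start}
\end{equation}
Let $D=a(u,u)$, which we may assume positive. By Lemma \ref{lem:cells}(iv),
\[
D=\Lambda(u)\le V_j(u)\le C|I_j|^{-1/2}D^{1/2}.
\]
Put $\rho=C_2/D$ with a large constant $C_2$, so that $\rho\ge|I_j|\ge b$. Let $z$ be the midpoint of $I_j$, and put $y=z+2\rho$, $I=[y-\rho,y]$ and $J=[z-2\rho,y]$. We claim that
\begin{equation}
\int_z^1(x-z)\,e\,dx\le C.\label{eq:first}
\end{equation}
If $y\ge1$, the integral is at most $2\rho D=2C_2$. Let $y<1$. We check (\ref{eq:hyp}) with $H=C$. Its first part holds because $\rho D=C_2$. For the second part there are two cases.

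If $z-2\rho<0$, use $a_{[y,1]}(u,P)=\Lambda(P)-a_{[0,y]}(u,P)$. Here $|\Lambda(P)|\le V_J(P)\le CV_I(P)$ and $\|P\|_{[0,y]}\le C\rho^{1/2}V_I(P)$, so the Cauchy--Schwarz inequality gives the bound.

If $z-2\rho\ge0$, then $J$ carries a step $s$ with cost at most $\rho$. Otherwise Lemma \ref{lem:dich} would give $D\le V_j(u)\le C\rho^{-1/2}D^{1/2}$, with $C$ independent of $C_2$. This means $C_2\le C^2$, which is false for large $C_2$. Now $\|s\|_J^2\le5\rho$. By Lemma \ref{lem:ramp}, $|\Lambda(s_P)|\le CV_I(P)$ and $\|s_P\|_J\le C\rho^{1/2}V_I(P)$. The bound follows from (\ref{eq:flux}) with $\beta=y$.

Lemma \ref{lem:moment} now gives $\int_y^1(x-y)e\,dx\le C+C_1bD\le C$, and (\ref{eq:first}) follows on adding $2\rho D$. The same argument applies to the left of $z$, by reflection. Hence $\int_0^1(|x-z|+b)e\,dx\le C$, and Lemma \ref{lem:cells}(v) gives (\ref{eq:start}).

Next we show that the tails $\Sigma_l=\sum_{i>l}\mu_i(u)^2$ decay geometrically, by a hole-filling argument as in \citet{Dem77}. Let $l\ge j$ with $l+3k\le n$, and now put $J=I_{l+1}\cup\cdots\cup I_{l+3k}$. Group these cells into $k$ triples, and choose a knot from the first two cells of each triple. The chosen knots are distinct and at least $b$ apart. The normalized integral of the B-spline of order $p$ with these knots is a step on $J$. For the corresponding $s_P$, Lemma \ref{lem:ramp} and Markov's inequality on each polynomial piece give
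\[
|s_P|+b^q|s_P^{(q)}|+|P|+b^q|P^{(q)}|\le CV_J(P)\quad\text{on }J.
\]
Hence $|a_{I_i}(u,s_P)|+|a_{I_i}(u,P)|\le C\mu_i(u)V_J(P)$ for every cell $I_i\subset J$. Also $\Lambda(s_P)=0$. Let $I=[y-\rho,y]$ be the longest cell in $J$, so that $V_J(P)\le CV_I(P)$. By (\ref{eq:flux}), condition (\ref{eq:hyp}) holds with
\[
H=C\sum_{i=l+1}^{l+3k}\mu_i(u).
\]
Let $U=[y,y+(2C_1+1)b]\cap[0,1]$. To the right of $U$ we have $x-y-C_1b\ge(x-y+b)/2$. Lemma \ref{lem:cells}(v) and Lemma \ref{lem:moment} therefore give
\[
\Sigma_{l+3k}\le C\int_y^1(x-y+b)\,e\,dx\le CH^2+Cb\|u\|_U^2.
\]
The set $U$ is covered by the first $2C_1+1$ cells after $y$, and $b\|u\|_{I_i}^2\le\mu_i(u)^2$. With $L=3k+2C_1+1$ we obtain $\Sigma_{l+L}\le C(\Sigma_l-\Sigma_{l+L})$, that is,
\[
\Sigma_{l+L}\le\frac C{C+1}\Sigma_l.
\]
This also holds if $l+3k>n$, since its left side is then zero. Iterating from (\ref{eq:start}) proves the lemma for $i\ge j$. The case $i<j$ follows by reflection.\eop

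\subsection{Proof of Theorem \ref{th:main} and Corollary \ref{cor:main}}
Let $x\in I_j$ and $t\in I_i$, and put $u=\cW(x,\cdot)$ and $w=\cW(t,\cdot)$. By Lemma \ref{lem:main}, $\mu_l(u)\le C\gamma^{|l-j|}$ and $\mu_l(w)\le C\gamma^{|l-i|}$. Lemma \ref{lem:cells}(iii) and (iv), applied to $u(t)$ and to $w(x)$, give
\[
\{h(x)+h(t)\}|\cW(x,t)|\le C\gamma^{|i-j|}.
\]
By symmetry we may assume $x\le t$ and $j\le i$. By Lemma \ref{lem:M}, the functions $v_1(y)=yu(y)-k\cI_1u(y)$ and $v_2(y)=yw(y)-k\cI_0w(y)$ lie in $\cS$. Subtracting $v_2(x)=a^1(u,v_2)$ from $v_1(t)=a^1(w,v_1)$ gives
\begin{align*}
(t-x)\cW(x,t)={}&2k\iint_{0<y<z<1}w(y)u(z)\,dy\,dz-k\int_t^1u\,dy-k\int_0^xw\,dy\\
&+(k-q)\lambda\int_0^1\left(u^{(q)}w^{(q-1)}-w^{(q)}u^{(q-1)}\right)dy.
\end{align*}
The second and third terms are at most $C\gamma^{i-j}$ in absolute value. By (\ref{eq:interp}), the cell $I_l$ contributes at most $Cb\|u\|_{I_l}\|w\|_{I_l}\le C\mu_l(u)\mu_l(w)$ to the last term. So the first and last terms are bounded by
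\[
C\sum_{r\le l}\mu_r(w)\mu_l(u)\le C\sum_{r\le l}\gamma^{|r-i|+|l-j|}\le C\gamma^{(i-j)/2},
\]
because $|r-i|+|l-j|\ge i-j$ for $r\le l$. Theorem \ref{th:main} follows from Lemma \ref{lem:cells}(ii).

For the corollary, let $\lambda\le1$ and let $J_i$ be the smallest interval containing $x$ and $I_i$. For almost all $t\in I_i$ we have $|J_i|\le|x-t|+2h(t)$. By Theorem \ref{th:main} and Lemma \ref{lem:cells}(ii),
\[
\int_{I_i}|\cW(x,t)f(t)|dt\le\frac{C\exp(-c|i-j|)}{|J_i|}\int_{J_i}|f|dt.
\]
Summing over $i$ gives the second inequality in (\ref{eq:deBoor}), and $f=1$ gives the first. The diagonal $\cW(x,x)=\sup_{v\in\cS}v(x)^2/a^1(v,v)$ decreases in $\lambda$, and $\cW(x,t)^2\le\cW(x,x)\cW(t,t)$. Hence $|\cW|\le C$ for $\lambda\ge1$, and (\ref{eq:deBoor}) holds there too.

The upper bound in (\ref{eq:df}) is immediate from Theorem \ref{th:main}. For the lower bound, keep one knot from $I_{3l-1}\cup I_{3l}$ for each $l\ge1$ with $3l+1\le n$. Let $\cS_0\subset\cS$ be the spline space with these knots. Each of its knot intervals contains a cell and is covered by five cells. In particular, each has length at least $b$, so Markov's inequality gives $a^1(v,v)\le C\int v^2dx$ on $\cS_0$. Extend an $a^1$-orthonormal basis of $\cS_0$ to such a basis $(v_l)$ of $\cS$. Then
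\[
\int_0^1\cW(x,x)dx=\sum_l\int_0^1v_l^2dx\ge c\dim\cS_0\ge\frac{cn}3\ge\frac c6\,d(0,1),
\]
which completes the proof.\eop

\subsection{Proof of Theorem \ref{th:eff}}
In integrals with respect to $G_N$, a point common to two cells is assigned to the left one. Let $\kappa$ be a value of $g$ on a cell $I_i$, and put
\[
\Delta_l^\kappa(u,v)=\kappa\int_{I_l}uv\,dx-\int_{I_l}uv\,dG_N,\qquad a^\kappa-a_N=\sum_l\Delta_l^\kappa.
\]
All cells have length between $h_{\min}/2$ and $2h_{\max}$. Hence, for every interval $J\subset I_l$, the difference $\kappa|J|-G_N(J)$ is at most $C\eta(1+|l-i|)|I_l|$ in absolute value. Integration by parts gives
\begin{equation}
|\Delta_l^\kappa(u,v)|\le C\eta(1+|l-i|)|I_l|V_l(u)V_l(v).\label{eq:quad}
\end{equation}
Take $i=l$ and $u=v$, use Lemma \ref{lem:cells}(iv) and sum over $l$. This gives $a_N(v,v)\ge(A^{-1}-C\eta)\|v\|^2_{[0,1]}$. So for small $\eta_0$ the form $a_N$ is positive definite and (\ref{eq:min}) has a unique solution. We also have $G_N(I_l)\le C|I_l|$.

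Let $\Lambda$ be located in $I_j$, and let $u$ represent it with respect to $a_N$. Fix $i$. By the Hahn--Banach theorem there is $\widetilde\Lambda$, located in $I_i$, with $\widetilde\Lambda(u)=V_i(u)$. Let $w$ represent $\widetilde\Lambda$ with respect to $a^\kappa$, where $\kappa$ is a value of $g$ on $I_i$. By Lemmas \ref{lem:cells}(iv) and \ref{lem:main}, $|I_l|V_l(w)\le C\gamma^{|l-i|}$. Hence
\[
V_i(u)=\Lambda(w)+\sum_l\Delta_l^\kappa(u,w)\le\frac{C\gamma^{|i-j|}}{|I_j|}+C\eta\sum_l(1+|l-i|)\gamma^{|l-i|}V_l(u).
\]
The finite number $X=\max_i\gamma^{-|i-j|/2}V_i(u)$ therefore satisfies $X\le C/|I_j|+C\eta X$. For small $\eta_0$ this gives $V_i(u)\le C\gamma^{|i-j|/2}/|I_j|$. The same bound, with $i$ and $j$ exchanged, applies to the representer $\widetilde u$ of $\widetilde\Lambda$ with respect to $a_N$. Since $V_i(u)=a_N(\widetilde u,u)=\Lambda(\widetilde u)\le V_j(\widetilde u)$, we conclude that
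\begin{equation}
V_i(u)\le\frac{C\gamma^{|i-j|/2}}{\max(|I_i|,|I_j|)}.\label{eq:Vu}
\end{equation}

Now let $\Lambda$ be evaluation at $x\in I_j$, so that $u=W(x,\cdot)$. Put $\kappa=g(x)$ and $u_0=\kappa^{-1}\cW_{\lambda/\kappa}(x,\cdot)$. Then $a^\kappa(u-u_0,v)=\sum_l\Delta_l^\kappa(u,v)$ for all $v\in\cS$. By (\ref{eq:quad}) and (\ref{eq:Vu}), the $l$th term is $C\eta(1+|l-j|)\gamma^{|l-j|/2}$ times a functional located in $I_l$. Applying Lemma \ref{lem:main} to each term, and to $u_0$, gives
\begin{equation}
\mu_i(u-u_0)\le C\eta\gamma^{|i-j|/3},\qquad\mu_i(u)\le C\gamma^{|i-j|/3}.\label{eq:muW}
\end{equation}
Lemma \ref{lem:cells}(ii)--(iv) turns these into (\ref{eq:equiv}) and, by the symmetry of $W$, into (\ref{eq:Wbound}). Finally,
\begin{equation}
\int|W(x,t)|dG_N(t)\le\sum_iG_N(I_i)V_i(u)\le C,\label{eq:leb}
\end{equation}
which is the last assertion.\eop

\subsection{Proof of Theorem \ref{th:local}}
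Let $x\in I_j$ and $u=W(x,\cdot)$. The variance equals $\sigma^2N^{-1}\int u^2dG_N$, so its bound follows from (\ref{eq:Wbound}) and (\ref{eq:leb}).

For the bias let $s=Qf$, where $Q$ is the projector of (B4) onto the space $\cS_0$ from the proof of Corollary \ref{cor:main}. Let $\widetilde I_i$ be the union of the cells $I_l$ with $|l-i|\le5k$, and put
\[
R_i=|\widetilde I_i|^m\sup_{\widetilde I_i}|f^{(m)}|.
\]
Let $P$ be the Taylor polynomial of $f$ of degree $m-1$ at a point of $I_i$. Since $s-P=Q(f-P)$, we have $|s-P|\le CR_i$ on each knot interval of $\cS_0$ that overlaps $I_i$. These intervals have length at least $b$, so $b^q|(s-P)^{(q)}|\le CR_i$ on them. If $m\le q$, then $P^{(q)}=0$, and we put $F=0$. If $m>q$, then $b^q|(f-P)^{(q)}|\le R_i$ on $I_i$, and we put $F=f^{(q)}$. In both cases
\[
|f-s|+b^q|s^{(q)}-F|\le CR_i\quad\text{on }I_i.
\]
From $E\{\widehat f(x)\}=\int uf\,dG_N$ and $s(x)=a_N(u,s)$, the bias equals
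\[
(s-f)(x)+\int u(f-s)dG_N-\lambda\int_0^1u^{(q)}(s^{(q)}-F)dt-\lambda\int_0^1u^{(q)}F\,dt.
\]
By (\ref{eq:muW}) and Lemma \ref{lem:cells}(iv), the first three terms are bounded by $C\sum_i\gamma^{|i-j|/3}R_i$. The last term occurs only if $m>q$, and then
\[
\int_0^1u^{(q)}f^{(q)}dt=\sum_{r=q}^{m-1}(-1)^{r-q}\left[u^{(2q-1-r)}f^{(r)}\right]_0^1+(-1)^{m-q}\int_0^1u^{(2q-m)}f^{(m)}dt.
\]
Since $\lambda\le|I_i|^{2q}$, Lemma \ref{lem:cells}(iv) gives $\lambda\int_{I_i}|u^{(2q-m)}f^{(m)}|dt\le C\mu_i(u)R_i$. For $z\in\{0,1\}$, Lemma \ref{lem:cells}(ii)--(iv) and (\ref{eq:muW}) give
\[
|u^{(2q-1-r)}(z)|\le Ch(z)^{r-2q}\exp\{-c\,d(x,z)\},
\]
which accounts for the boundary sum in $B(x)$. By Lemma \ref{lem:cells}(i) and (ii),
\[
R_i\le C\exp(4c_0|i-j|)\,(h^m)^*(x)\,(f^{(m)})^*(x).
\]
For small $c_0$ we have $\exp(4c_0)\gamma^{1/3}<1$, and summing over $i$ proves (\ref{eq:bv}).

For (\ref{eq:sim}), a union bound shows that, with probability at least $1-2/N$,
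\[
|\epsilon_r+\cdots+\epsilon_l|\le\sigma_0\{6(l-r+1)\log N\}^{1/2}\quad(1\le r\le l\le N).
\]
This event involves neither the knots nor $\lambda$. Suppose it occurs, and fix any knots and $\lambda$ with $\eta\le\eta_0$. By Lemma \ref{lem:cells}(iii), evaluation at $x$ is a bounded multiple of a functional located in a cell of length at least $h(x)/9$, whose index is within two of $j$. So (\ref{eq:Vu}) gives
\[
V_i(u)\le C\gamma^{|i-j|/2}\{|I_i|h(x)\}^{-1/2}.
\]
The cell $I_i$ contains at most $CN|I_i|$ design points, and their indices are consecutive. Summation by parts in each cell yields
\[
\left|\frac1N\sum_{l=1}^Nu(x_l)\epsilon_l\right|\le\frac{C\sigma_0}N\sum_iV_i(u)\left(N|I_i|\log N\right)^{1/2}\le C\sigma_0\left\{\frac{\log N}{Nh(x)}\right\}^{1/2}.
\]
Adding the bound on the bias gives (\ref{eq:sim}).\eop

\end{document}
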